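\documentclass[preprint]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\K}[2]{\left[ #1 , #2 \right]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\CV}{\mathcal{C}_V}
\newcommand{\PV}{\mathcal{P}^+(V)}
\newcommand{\PVV}{\mathcal{P}^-(V)}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\real}{Re}

\begin{document}

\begin{frontmatter}

\title{A short proof of the existence theorem for indefinite least squares
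with a quadratic constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a determines when an
indefinite least squares problem with a quadratic equality constraint is solvable for all
initial data. A short, self-contained proof is given, which uses neither Lagrange multipliers
nor spectral theory. The argument also yields the generic uniqueness of the solution, and shows
that the operator in the objective function need not have closed range.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The minimization of one quadratic function over the zero set of another is a nonconvex problem
which is well understood in finite dimensions, see \cite{More,Polik,JiangLi,WangKK}. In a
Hilbert space the existence of minimizers is more delicate, because the feasible set need not be
weakly closed and the objective function need not be weakly lower semicontinuous. Motivated by
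learning with indefinite kernels, Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a
studied in \cite{ILS} the following indefinite least squares problem.

\begin{prob}\label{pb}
Let $\HH$ be a Hilbert space and let $\KK$, $\EE$ be Krein spaces. Let $T:\HH\to\KK$ be a bounded
operator with closed range and $V:\HH\to\EE$ a bounded surjective operator. For
$(w,z)\in\KK\times\EE$,
\[
\text{minimize}\quad \K{Tx-w}{Tx-w}_\KK\quad\text{subject to}\quad\K{Vx-z}{Vx-z}_\EE=0 .
\]
\end{prob}

We write $\ZZ(w,z)$ for the set of minimizers, and $\PV$, $\PVV$, $\CV$ for the subsets of $\HH$ on
which $\K{Vx}{Vx}$ is positive, negative and zero, respectively. Suppose that both
$\K{Tx}{Tx}$ and $\K{Vx}{Vx}$ take values of both signs, and that $T$ and $V$ have no common
nonzero null vector. The main theorem of that paper, \cite[Thm.~4.10]{ILS}, says that
Problem~\ref{pb} is solvable for all $(w,z)$ if and only if $\K{Ty}{Ty}$ dominates a positive
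multiple of $\|y\|^2$ on $\CV$ and both
\begin{equation}\label{eq:extrema}
\sup_{x\in\PVV}\frac{\K{Tx}{Tx}}{\K{Vx}{Vx}}\qquad\text{and}\qquad
\inf_{x\in\PV}\frac{\K{Tx}{Tx}}{\K{Vx}{Vx}}
\end{equation}
are attained.

The proof in \cite{ILS} starts from a normal equation, obtained from first and second order
Lagrange conditions. It uses results of \cite{Pencils} on the pencil $T^\#T+\la V^\#V$ and on
the ranges of its square roots. It then reduces the pencil to the form $I+\gamma G$, splits $G$
into its positive and negative parts, and studies $(I+\gamma G)^{-1}$ near the ends of the
interval of positivity. The later paper \cite{QP}, which treats a related problem with another
set of initial data, also works with multipliers and with the reduced pencil.

The aim of this note is to prove the theorem without these tools. We use only the uniform
boundedness principle, the bounded inverse theorem, orthogonal projections and the weak
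compactness of balls. The nonconvex constraint is handled by one elementary fact: if $x$ and $e$
lie on opposite sides of $\CV$, then the line $x+\RR e$ meets $\CV$ on both sides of $x$.

Several ingredients are due to others. Proposition~\ref{prop:KS} is a classical result of Krein
and \v{S}mul'jan \cite{KS}, whose proof is included for completeness. Reaching the constraint
set along a null vector of the pencil goes back to the ``hard case'' of trust region methods
\cite{MoreSorensen}. The form used here is the finite dimensional rounding argument of Wang and
K{\i}l{\i}n\c{c}-Karzan \cite[Lemma~3 and Remark~4]{WangKK}, see also \cite{JiangLi}; we apply
it to a weak limit. Proving that a subspace is closed by solving the problem at one of its limit
points is the idea of \cite[Lemma~4.2]{ILS}, and our passage from $T$ to $V$ is a dual form of a
step in \cite[Prop.~4.3]{ILS}. The extremal vectors for \eqref{eq:extrema} are obtained from
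special initial data, as in \cite{ILS} and \cite[Lemma~4.3]{QP}, and the subspace $\M$ in which
we look for these data appears in the proof of \cite[Lemma~4.9]{ILS}. The necessity part becomes
short because uniform boundedness replaces the normal equation and the results on ranges, while
the inequality \eqref{eq:signs} replaces the spectral decomposition.

Section~\ref{sec:prelim} fixes the notation and proves the fact about lines.
Section~\ref{sec:existence} contains the proof of the theorem, which is stated as
Theorem~\ref{thm:main}. In Section~\ref{sec:uniqueness}, which is not needed for that proof, the
same method gives the generic uniqueness result \cite[Thm.~5.4]{ILS}.

\section{Preliminaries}\label{sec:prelim}

All spaces are complex, and $R(\cdot)$, $N(\cdot)$ denote range and nullspace. A selfadjoint
operator $Q$ is \emph{indefinite} if $\PI{Qx}{x}$ takes values of both signs. If $Q$ is positive
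semidefinite, the Cauchy--Schwarz inequality for $\PI{Q\,\cdot}{\cdot}$, applied to $x$ and $Qx$,
gives
\begin{equation}\label{eq:CS}
\|Qx\|^2\leq\|Q\|\PI{Qx}{x}.
\end{equation}

\subsection{Krein spaces}

A Krein space $\KK$ may be regarded as a Hilbert space with the additional form
$\K{w}{w'}=\PI{Jw}{w'}$, where $J=J^*=J^{-1}$, see \cite{Azizov}. Thus every bounded linear
functional on $\KK$ is of the form $\K{\cdot}{u}$, and $T^\#:=T^*J$ satisfies
$\K{Tx}{u}=\PI{x}{T^\#u}$. The operator $V^\#$ is defined in the same way.

Since $T$ has closed range, $R(T^\#)=N(T)^\bot$. Since $V$ is surjective, it has a bounded right
inverse $V^\dag$, and $V^\#$ is bounded below. For $x\in\HH$ and $\la\in\RR$ we write
\begin{gather*}
a(x)=\K{Tx}{Tx},\qquad b(x)=\K{Vx}{Vx},\\
A_\la=T^\#T+\la V^\#V,\qquad a_\la(x)=\PI{A_\la x}{x}=a(x)+\la b(x).
\end{gather*}
Every $a_\la$ coincides with $a$ on $\CV$.

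\subsection{Lines through the neutral cone and Farkas' Lemma}

\begin{lema}\label{lema:line}
Let $x,e\in\HH$ satisfy $b(e)\neq0$ and $b(x)b(e)\leq0$. Then there are real numbers
$t_1\leq0\leq t_2$ such that
\[
x+t_1e\in\CV,\qquad x+t_2e\in\CV,\qquad t_1t_2=b(x)/b(e).
\]
In particular, if $F:\HH\to\RR$ is affine on the line $x+\RR e$, then $F(y)\leq F(x)$ for some
$y\in\CV$.
\end{lema}

\begin{proof}
The polynomial $b(x+te)=b(e)t^2+2t\real\K{Vx}{Ve}+b(x)$ has nonnegative discriminant, and the
product of its roots is $b(x)/b(e)\leq 0$. An affine function on $[t_1,t_2]$ takes its minimum
at an endpoint.
\end{proof}

The next statement is due to Krein and \v{S}mul'jan \cite{KS}, see also
\cite[Ch.~1, Lemma~1.35]{Azizov}.

\begin{prop}\label{prop:KS}
Let $V^\#V$ be indefinite, and let $q(x)=\PI{Qx}{x}$ with $Q$ bounded and selfadjoint. If
$q\geq0$ on $\CV$, then
\[
\la_-:=-\inf_{x\in\PV}\frac{q(x)}{b(x)}\qquad\text{and}\qquad
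\la_+:=-\sup_{x\in\PVV}\frac{q(x)}{b(x)}
\]
are finite and $\la_-\leq\la_+$. Moreover, $q+\la b\geq0$ on $\HH$ if and only if
$\la\in[\la_-,\la_+]$.
\end{prop}

\begin{proof}
Let $x\in\PV$ and $e\in\PVV$. The quadratic form $F=q-\frac{q(e)}{b(e)}\,b$ vanishes at $e$, so it
is affine on $x+\RR e$. It is nonnegative on $\CV$, so Lemma~\ref{lema:line} gives $F(x)\geq0$,
that is, $q(e)/b(e)\leq q(x)/b(x)$. This proves the first assertion. For the second, $q+\la b$
is nonnegative on $\PV$ exactly when $\la\geq\la_-$, on $\PVV$ exactly when $\la\leq\la_+$, and on
$\CV$ always.
\end{proof}

When $a\geq0$ on $\CV$, we denote by $\rho_\pm$ the numbers $\la_\pm$ corresponding to $q=a$. Then
$a_{\rho_\pm}\geq0$ on $\HH$. The supremum in \eqref{eq:extrema} is attained at $e\in\PVV$ if and
only if $a_{\rho_+}(e)=0$, and the infimum is attained at $e\in\PV$ if and only if
$a_{\rho_-}(e)=0$.

\section{Necessary and sufficient conditions for the existence of solutions}\label{sec:existence}

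From now on we work under the standing assumption of \cite[Section~4]{ILS}.

\begin{hyp}\label{hyp}
Both $T^\#T$ and $V^\#V$ are indefinite, and $N(T)\cap N(V)=\{0\}$.
\end{hyp}

For $u\in\KK$ define
\[
f_u(y)=a(y)-2\real\K{Ty}{u},\qquad y\in\HH .
\]
The feasible set of Problem~\ref{pb} is $V^\dag z+\CV$. If $u=w-TV^\dag z$, the objective function
takes the value $f_u(y)+\K{u}{u}$ at $V^\dag z+y$. Therefore
\begin{equation}\label{eq:reduction}
\ZZ(w,z)=V^\dag z+\{\text{minimizers of $f_u$ on $\CV$}\},\qquad u=w-TV^\dag z .
\end{equation}
In particular, Problem~\ref{pb} is solvable for all $(w,z)$ if and only if every $f_u$ attains
its minimum on $\CV$.

We begin with the two necessary conditions.

\begin{prop}\label{prop:coercive}
If $\ZZ(w,z)\neq\varnothing$ for all $(w,z)\in\KK\times\EE$, then there are $\rho\neq0$ and
$\alpha>0$ such that $a_\rho(x)\geq\alpha\|x\|^2$ for all $x\in\HH$.
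\end{prop}

\begin{proof}
Let $\St=\{y\in\CV: a(y)\leq1\}$. For $u\in\KK$ and $y\in\St$,
\[
2\real\K{Ty}{u}=a(y)-f_u(y)\leq1-\min_{\CV}f_u .
\]
Since $\St$ is invariant under scalars of modulus one, the same bound holds for
$2|\K{Ty}{u}|$. By the uniform boundedness principle, there is $r>0$ such that $\|Ty\|\leq r$ on
$\St$. It follows that $\|Ty\|^2\leq r^2a(y)$ for all $y\in\CV$. Indeed, if $a(y)>0$ we rescale
$y$; if $a(y)\leq0$, all multiples of $y$ lie in $\St$, so $Ty=0$ and both sides vanish.
Proposition~\ref{prop:KS}, applied to $q(x)=a(x)-r^{-2}\|Tx\|^2$, now gives $\rho\in\RR$ such that
\begin{equation}\label{eq:T}
a_\rho(x)\geq r^{-2}\|Tx\|^2\qquad\text{for all $x\in\HH$}.
\end{equation}
Here $\rho\neq0$, because $a$ takes negative values.

Define $L:\HH\to\KK\times\EE$ by $Lx=(Tx,Vx)$. For any sequence $(x_n)$ in $\HH$,
\begin{equation}\label{eq:L}
a_\rho(x_n)\to0\quad\Longrightarrow\quad Lx_n\to0 .
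\end{equation}
In fact, $Tx_n\to0$ by \eqref{eq:T} and $A_\rho x_n\to0$ by \eqref{eq:CS}. Hence
$\rho V^\#Vx_n=A_\rho x_n-T^\#Tx_n\to0$, and $Vx_n\to0$ because $V^\#$ is bounded below.

Next we show that $R(L)$ is closed. Let $Lx_n\to(w,z)$. Adding to $x_n$ the vector
$V^\dag(z-Vx_n)$, which tends to $0$, we may assume that $Vx_n=z$. Take $x\in\ZZ(w,z)$. Each $x_n$
is feasible and $Tx_n\to w$, so $\K{Tx-w}{Tx-w}\leq0$. Also $b(x-x_n)=\K{Vx-z}{Vx-z}=0$, and thus
\[
0\leq a_\rho(x-x_n)=a(x-x_n)\longrightarrow\K{Tx-w}{Tx-w}\leq0 .
\]
By \eqref{eq:L}, $L(x-x_n)\to0$, so $(w,z)=Lx$.

By Hypothesis~\ref{hyp}, $L$ is also injective, and hence it is bounded below. In view of
\eqref{eq:L}, no sequence of unit vectors satisfies $a_\rho(x_n)\to0$. As $a_\rho\geq0$, this is
the assertion.
\end{proof}

\begin{prop}\label{prop:attained}
If $\ZZ(w,z)\neq\varnothing$ for all $(w,z)\in\KK\times\EE$, then the supremum and the infimum in
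\eqref{eq:extrema} are attained.
\end{prop}

\begin{proof}
Changing the sign of $\K{\cdot}{\cdot}_\EE$ does not alter Problem~\ref{pb} and interchanges the
two extremal problems, so it suffices to treat the supremum. Let $\rho$ be as in
Proposition~\ref{prop:coercive}. Then $a\geq0$ on $\CV$, $\rho\leq\rho_+$, and
$\PI{A_\rho\,\cdot}{\cdot}$ is an equivalent inner product on $\HH$. Since $\rho\neq0$, the
orthogonal complement of $N(T)$ for this inner product is
\[
\M=\{\xi\in\HH: V^\#V\xi\in N(T)^\bot\}.
\]
Given $x\in\HH$, let $\xi$ be its orthogonal projection onto $\M$ for the same inner product. Then
$a(\xi)=a(x)$ and $0\leq a_\rho(\xi)\leq a_\rho(x)$. Subtracting $a(x)$, we get
\begin{equation}\label{eq:signs}
-a(x)\leq\rho\,b(\xi)\leq\rho\,b(x).
\end{equation}
Choosing first $x$ with $a(x)<0$, and then $x$ with $\rho\,b(x)<0$, we see that $b$ takes both
signs on $\M$.

Fix $\xi\in\M$ with $b(\xi)=1$. Since $A_{\rho_+}\xi\in N(T)^\bot=R(T^\#)$, there is $u\in\KK$ with
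$T^\#u=A_{\rho_+}\xi$. Then
\[
f_u(y)=a_{\rho_+}(y-\xi)-a_{\rho_+}(\xi)\qquad\text{for all $y\in\CV$}.
\]
Let $y_0$ minimize $f_u$ on $\CV$, and set $e=y_0-\xi$. Note that $e\neq0$, because $\xi\notin\CV$.

By the definition of $\rho_+$, there are vectors $x_n$ with $b(x_n)=-1$ and
$a_{\rho_+}(x_n)\to0$. The two numbers given by Lemma~\ref{lema:line} for the line $\xi+\RR x_n$
have product $-1$, so $\xi+s_nx_n\in\CV$ for some $s_n\in[-1,1]$. By the minimality of $y_0$,
\[
0\leq a_{\rho_+}(e)\leq a_{\rho_+}(s_nx_n)\longrightarrow0 .
\]
Thus $a_{\rho_+}(e)=0$. Finally, $0<a_\rho(e)=(\rho-\rho_+)\,b(e)$ and $\rho\leq\rho_+$ force
$e\in\PVV$. The supremum is therefore attained at $e$.
\end{proof}

We can now complete the proof of \cite[Thm.~4.10]{ILS}.

\begin{thm}\label{thm:main}
Under Hypothesis~\ref{hyp}, these two conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\ZZ(w,z)\neq\varnothing$ for all $(w,z)\in\KK\times\EE$;
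\item for some $\alpha>0$, $\K{Ty}{Ty}\geq\alpha\|y\|^2$ for all $y\in\CV$, and the supremum and
the infimum in \eqref{eq:extrema} are attained.
\end{enumerate}
\end{thm}

\begin{proof}
{\it i)$\to$ii):} This follows from Propositions~\ref{prop:coercive} and \ref{prop:attained},
since $a_\rho=a$ on $\CV$.

\smallskip

{\it ii)$\to$i):} Let the supremum be attained at $e_-\in\PVV$ and the infimum at $e_+\in\PV$. Fix
$u\in\KK$. On $\CV$ we have $f_u(y)\geq\alpha\|y\|^2-2\|T^\#u\|\,\|y\|$. Hence
$m:=\inf_{\CV}f_u$ is finite, and a minimizing sequence $(y_n)$ in $\CV$ is bounded. Passing to a
subsequence, we may assume that it converges weakly to some $x\in\HH$. Set
\begin{equation}\label{eq:choice}
(\la,e)=\begin{cases}(\rho_+,e_-)&\text{if $b(x)\geq0$},\\
(\rho_-,e_+)&\text{if $b(x)<0$},\end{cases}
\qquad F(y)=a_\la(y)-2\real\K{Ty}{u}.
\end{equation}
The function $F$ coincides with $f_u$ on $\CV$. It is continuous, and it is convex because
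$a_\la\geq0$. So it is weakly lower semicontinuous, and $F(x)\leq\lim F(y_n)=m$.

Since $a_\la(e)=0$, $F$ is affine on $x+\RR e$. Also $b(e)\neq0$ and $b(x)b(e)\leq0$. By
Lemma~\ref{lema:line}, there is $y\in\CV$ with
\[
f_u(y)=F(y)\leq F(x)\leq m .
\]
Thus $f_u$ attains its minimum on $\CV$, and \eqref{eq:reduction} gives {\it i)}.
\end{proof}

\begin{obs}
The indefiniteness of $T^\#T$ cannot be omitted: if $T=0$ and $V$ is invertible, then {\it i)}
holds and {\it ii)} fails. On the other hand, $N(T)\cap N(V)=\{0\}$ is only a normalization.
Restricting $T$ and $V$ to $\HH'=(N(T)\cap N(V))^\bot$ does not change the set of pairs
$(Tx,Vx)$. So the theorem holds without this assumption if the inequality in {\it ii)} is required
only on $\CV\cap\HH'$, as stated in \cite[Remark~5.5]{ILS}.
\end{obs}

\begin{obs}
Theorem~\ref{thm:main} remains true if $R(T)$ is not closed. Closedness was used only in
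Proposition~\ref{prop:attained}, to get $A_{\rho_+}\xi\in R(T^\#)$. In general, the subspace
$A_\rho^{-1}(R(T^\#))$ is dense in $\M=A_\rho^{-1}(N(T)^\bot)$, so it also contains a vector $\xi$
with $b(\xi)=1$. For this vector,
\[
A_{\rho_+}\xi=\frac{\rho_+}{\rho}\,A_\rho\xi+\Big(1-\frac{\rho_+}{\rho}\Big)T^\#T\xi\in R(T^\#),
\]
and the rest of the proof is unchanged.
\end{obs}

\section{Uniqueness of the solution}\label{sec:uniqueness}

Assume that the conditions of Theorem~\ref{thm:main} hold, and let $e_\pm$ be as in its proof.
Replacing the weak limit by a midpoint, we recover \cite[Thm.~5.4]{ILS}.

\begin{thm}
The pairs $(w,z)$ such that
\[
\K{Te_+}{w-TV^\dag z}\neq0\qquad\text{and}\qquad\K{Te_-}{w-TV^\dag z}\neq0
\]
form an open dense subset of $\KK\times\EE$. For each of them $\ZZ(w,z)$ is a singleton.
\end{thm}

\begin{proof}
Since $a$ takes negative values, $\rho_\pm\neq0$. Hence $a(e_\pm)=-\rho_\mp b(e_\pm)\neq0$, and
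$Te_\pm\neq0$. The set in the statement is therefore the complement of the union of two closed
hyperplanes, so it is open and dense.

Take $(w,z)$ in this set and $u=w-TV^\dag z$. Let $y_1,y_2$ minimize $f_u$ on $\CV$, with minimum
value $m$, and put $x=\frac12(y_1+y_2)$ and $d=\frac12(y_1-y_2)$. Choose $\la$, $e$ and $F$ as in
\eqref{eq:choice}. Multiplying $e$ by a scalar of modulus one, we may assume that
$\real\K{Te}{u}\neq0$. By convexity $F(x)\leq m$, and $A_\la e=0$ by \eqref{eq:CS}. Hence
\[
F(x+te)=F(x)-2t\real\K{Te}{u}\leq m-2t\real\K{Te}{u},\qquad t\in\RR .
\]
If $b(x)\neq0$, then $t_1<0<t_2$ in Lemma~\ref{lema:line}, and $f_u=F<m$ at one of the points
$x+t_ie\in\CV$, which is impossible. So $b(x)=0$. The parallelogram law gives $b(d)=-b(x)=0$ and
\[
m\leq f_u(x)=m-a(d)\leq m-\alpha\|d\|^2 .
\]
Thus $y_1=y_2$, and the result follows from \eqref{eq:reduction}.
\end{proof}

\end{document}
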